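\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{The $L^q$ empirical process of dependent samples via generic chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\xi$ have independent sub-Gaussian coordinates. Krahmer, Mendelson and Rauhut bounded the deviations of $\|A\xi\|_2^2$, uniformly over a set of matrices, by the $\gamma_2$ functional of that set in the operator norm. We prove such a bound for $\|A\xi\|_q^q$, for every $q>0$, and for the whole empirical distribution of the coordinates of $A\xi$. The coordinates need only be identically distributed, a hypothesis that cannot be dropped for any $q\neq2$. For Gaussian $\xi$ we find the exact rate: it is that of an independent sample if and only if $q>3/2$, and for $q<3/2$ it is that rate raised to the power $2(q+1)/5$. As corollaries, partial random circulant matrices with any sub-Gaussian generator and any prescribed rows are restricted isometries from $L^q$ to $\ell_q$, and Hadamard matrices with random signs embed the Rademacher subspace of $L^q$, $q\le2$, almost isometrically in nearly linear dimension.
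\end{abstract}

\section{Introduction}

Let $\xi=(\xi_1,\dots,\xi_n)$ be a random vector with independent coordinates such that
\begin{equation}\label{eq:subg}
\bE e^{t\xi_j}\le e^{t^2/2}\qquad\text{for all }t\in\bR\text{ and }j\le n.
\end{equation}
Let $\cK$ be the set of $N\times n$ matrices whose rows have Euclidean norm at most one, let $\cA\subset\cK$, and let $0<q<\infty$. We regard the coordinates of $A\xi$ as a sample of size $N$, and study the $L^q$ empirical process
\begin{equation}\label{eq:process}
D_q(\cA,\xi)=\sup_{A\in\cA}\bigg|\frac1N\sum_{i=1}^N\Big(|(A\xi)_i|^q-\bE|(A\xi)_i|^q\Big)\bigg|.
\end{equation}

Two cases are well understood. The first is that of independent samples. If $\xi$ is the concatenation of i.i.d.\ vectors $X_1,\dots,X_N$ and $A_v=I_N\otimes v^\top$, then $(A_v\xi)_i=\langle X_i,v\rangle$ and $\|A_v-A_w\|=\|v-w\|_2$, where $\|\cdot\|$ is the operator norm. Sharp bounds, valid for general sub-Gaussian classes, were obtained for $q\ge2$ in \cite{ACS} (see also \cite{AV}) and for $1\le q\le2$ by Shang \cite{Shang}, whose paper is our starting point. See \cite{PV} for $q=1$, and \cite{BM} for the empirical distribution. The second case is $q=2$. There the theorem of Krahmer, Mendelson and Rauhut \cite{KMR} gives, for an \emph{arbitrary} set $\cA$, the same bound as for independent samples. It is the basic tool for random convolutions and other structured matrices. Its proof decouples a quadratic form, and its extensions in \cite{Dirksen,DSUW} also concern quadratic forms.

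For dependent samples and $q\ne2$, the results that we know of treat particular ensembles. Dirksen, Jung and Rauhut \cite{DJR} handled $q=1$ for randomly subsampled Gaussian circulant matrices acting on vectors with at most about $\sqrt{n/\log n}$ nonzero entries. Isomorphic lower bounds for randomly subsampled convolutions come from \cite{MRW}, and \cite{DMS} treats a product of two circulant matrices. The work closest to ours is that of Cherapanamjeri and Nelson \cite{CN}, who proved a uniform law of large numbers for Lipschitz functions of Hadamard transforms with Gaussian diagonals. They condition on groups of coordinates of $\xi$, which relies on the diagonal structure of their model. This leaves the following question.

\begin{framed}
\centering
Does the bound on the $L^q$ process need independence when $q\neq2$?
\end{framed}

To answer it, recall Talagrand's functional \cite{Talagrand},
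\[
\gamma_2(T,d)=\inf\sup_{t\in T}\sum_{l\ge0}2^{l/2}d(t,T_l),
\]
where the infimum is over subsets $T_l\subset T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$. Given $u\ge1$, put
\[
\Delta=\sup_{A\in\cA}\|A\|,\qquad\Gamma=\gamma_2(\cA,\|\cdot\|)+\Delta\sqrt u,\qquad\eps=\frac{\Gamma}{\sqrt N}.
\]
For independent samples, $q\ge1$ and unit vectors $v$, the bound of \cite[Theorem 1]{Shang} reads
\begin{equation}\label{eq:iid}
D_q(\cA,\xi)\le C_q\Big(\eps+\frac{\Gamma^q}{N^{\min\{1,q/2\}}}\Big)\quad\text{with probability at least }1-e^{-u}.
\end{equation}

Let $\hat\mu_A=\frac1N\sum_i\delta_{(A\xi)_i}$, and let $\cW_1(\mu,\nu)$ be the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\phi$. Our first theorem says that the sample size $N\gg\Gamma^{\max\{2,q\}}$ prescribed by \eqref{eq:iid} remains sufficient for dependent samples. It is proved in Section~\ref{sec:subg}.

\begin{Theorem}\label{theo:subg}
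Assume \eqref{eq:subg}, and assume that for each $A\in\cA$ the coordinates of $A\xi$ have a common law $\mu_A$. Let $q>0$ and $u\ge1$. With probability at least $1-e^{-u}$,
\[
\sup_{A\in\cA}\cW_1(\hat\mu_A,\mu_A)\le C\big(\eps^{1/26}+\eps\big)
\quad\text{and}\quad
D_q(\cA,\xi)\le C_q\Big(\eps^{\min\{q,1/q\}/26}+\frac{\Gamma^q}{N^{\min\{1,q/2\}}}\Big).
\]
Here $C$ is absolute and $C_q$ depends only on $q$.
\end{Theorem}

No mixing is assumed, and there are no logarithmic factors. The exponent $1/26$ has not been optimized, and we do not know the best one. For a standard Gaussian vector $g$ we can determine the rate exactly. The hypothesis then says that the rows of each $A$ have equal length, which we normalize to one. For $0<\eps\le1$, define
\[
\Psi_q(\eps)=\begin{cases}
\eps^{2(q+1)/5},&0<q<3/2,\\
\eps\sqrt{\log(e/\eps)},&q=3/2,\\
\eps,&q>3/2.
\end{cases}
\]

\begin{Theorem}\label{theo:gauss}
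Assume that every row of every $A\in\cA$ is a unit vector. Let $q>0$ and $u\ge1$. If $\eps\le1$, then with probability at least $1-e^{-u}$,
\[
D_q(\cA,g)\le C_q\Big(\Psi_q(\eps)+\frac{\Gamma^{\max\{2,q\}}}N\Big).
\]
If $\eps>1$, then $D_q(\cA,g)\le C_q\Gamma^q/N^{\min\{1,q/2\}}$ with the same probability.
\end{Theorem}

Thus \eqref{eq:iid} holds unchanged for $q>3/2$. For $q\le2$ the second term in the display is $\eps^2$ and may be omitted. Neither the loss for $q\le3/2$ nor the hypothesis of identical distribution can be avoided.

\begin{Theorem}\label{theo:lower}
Let $q>0$. There is $c_q>0$ such that, for every $0<\eps_0\le c_q$, each of the following is achieved by a sequence of sets $\cA\subset\cK$ with $N\to\infty$ and with $\eps\le\eps_0$ for $u=\sqrt N$.
\begin{enumerate}
\item If $q\le3/2$: all rows are unit vectors, and $\bP\big(D_q(\cA,g)\ge c_q\Psi_q(\eps_0)\big)\to1$.
\item If $q\ne2$: all rows have length $1$ or $1/\sqrt2$, and $\bP\big(D_q(\cA,g)\ge c_q\big)\to1$.
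\end{enumerate}
\end{Theorem}

In addition to the phase transition at $q=2$ described in \cite{Shang}, dependence therefore creates one at $q=3/2$. Informally, the reason is as follows. When the law of the coordinates is kept fixed, the derivative of the process with respect to $A$ is a Gaussian divergence. A divergence has sub-Gaussian tails once it is smoothed at a scale $\eta$, but this costs a factor $1/\eta$. The part of $|x|^q$ that lives at scale $\eta$ near the origin has a derivative of $L^2$ norm $\eta^{q-1/2}$, so it contributes $\eps\eta^{q-3/2}$. These contributions are summable exactly when $q>3/2$. Otherwise one stops at the scale $\eta=\eps^{2/5}$, where they equal the approximation error $\eta^{q+1}$.

\section{Applications}

In this section the $\xi_j$ are i.i.d., satisfy \eqref{eq:subg}, and have variance $\sigma^2>0$. Random signs are the main example. The constants $C,c$ depend only on $q$ and $\sigma$. By the Paley--Zygmund inequality,
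\begin{equation}\label{eq:PZ}
\bE|\langle\xi,v\rangle|^q\ge c\|v\|_2^q .
\end{equation}
We put $\kappa=52\max\{q,1/q\}$. In the Gaussian case, Theorem~\ref{theo:gauss} allows one to take $\kappa=2$ for $q>3/2$ and $\kappa=5/(q+1)$ for $q<3/2$ in both corollaries.

\subsection{Restricted Isometry Property}

Let $(\xi*v)_i=\sum_j\xi_jv_{i-j}$ be the convolution on $\mathbb Z/n\mathbb Z$.

\begin{Corollary}\label{coro:RIP}
Let $q>0$, $0<\delta<1$, $u\ge1$ and $1\le s\le n$. Let $I\subset\mathbb Z/n\mathbb Z$ be any set of cardinality
\[
N\ge C\delta^{-\kappa}\big(s\log^2(es)\log^2(en)+su\big)^{\max\{1,q/2\}}.
\]
With probability at least $1-e^{-u}$, every $v\in\bR^n$ with at most $s$ nonzero entries satisfies
\[
(1-\delta)\,\bE|\langle\xi,v\rangle|^q\le\frac1N\sum_{i\in I}|(\xi*v)_i|^q\le(1+\delta)\,\bE|\langle\xi,v\rangle|^q .
\]
\end{Corollary}

\begin{proof}
Let $\cA$ consist of the matrices $A_v=(v_{i-j})_{i\in I,j}$, where $v$ is an $s$-sparse unit vector. Every row is a rearrangement of $v$, so every coordinate of $A_v\xi$ has the law of $\langle\xi,v\rangle$. The proof of \cite[Theorem 4.1]{KMR} shows that $\Delta\le\sqrt s$ and $\gamma_2(\cA,\|\cdot\|)\le C\sqrt s\log(es)\log(en)$. Apply Theorem~\ref{theo:subg} and \eqref{eq:PZ}.
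\end{proof}

The power of $s$ is optimal, because a subspace of $\ell_q^N$ at bounded distance from a Euclidean space has dimension $O(N^{\min\{1,2/q\}})$. For $q=1$, the result of \cite{DJR} has a better dependence on $\delta$, but it requires a Gaussian generator, a random set $I$ and small sparsity. That paper also shows that a circulant matrix of signs cannot be an almost isometry from $\ell_2$ to $\ell_1$ on sparse vectors. By Corollary~\ref{coro:RIP}, it is one as soon as $\|v\|_2$ is replaced by $\bE|\langle\xi,v\rangle|$.

\subsection{Structured random sections of the $\ell_q$ ball}

Let $H$ be a $d\times d$ Hadamard matrix, with entries $\pm1$. Let $\Xi_1,\dots,\Xi_m$ be the diagonal $d\times d$ matrices formed from consecutive blocks of $\xi\in\bR^{md}$. Let $\bX$ be the $md\times d$ matrix with blocks $H\Xi_1,\dots,H\Xi_m$.

\begin{Corollary}\label{coro:section}
Assume that the $\xi_j$ are symmetric. Let $0<q\le2$, $0<\delta<1$, $u\ge1$ and $m\ge C\delta^{-\kappa}(\log^3(ed)+u)$. With probability at least $1-e^{-u}$, for all $v\in\bR^d$,
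\[
(1-\delta)\,\bE\Big|\sum_{j\le d}v_j\xi_j\Big|^q\le\frac{\|\bX v\|_q^q}{md}\le(1+\delta)\,\bE\Big|\sum_{j\le d}v_j\xi_j\Big|^q .
\]
\end{Corollary}

\begin{proof}
For a unit vector $v$ write $\bX v=A_v\xi$, where $A_v$ is block diagonal with $m$ blocks $H\operatorname{diag}(v)$. The coordinates are identically distributed by symmetry, and $\|A_v\|=\sqrt d\,\|v\|_\infty$. By the dual Sudakov inequality and the volume bound, the sphere is covered by $2^{2^l}$ cubes of side $C\min\{2^{-l/2}\sqrt{\log(ed)},\,2^{-2^l/d}\}$. Summing over $l$ gives $\gamma_2(S^{d-1},\|\cdot\|_\infty)\le C\log^{3/2}(ed)$. Hence $\eps^2\le C(\log^3(ed)+u)/m$, and Theorem~\ref{theo:subg} and \eqref{eq:PZ} apply.
\end{proof}

The section of the unit ball of $\ell_q^{md}$ by the range of $\bX$ is thus determined up to a factor close to one. With signs and the Walsh matrix, this embedding uses $md$ random bits and $O(md\log d)$ operations. For Gaussian diagonals and $q=1$, the conclusion was proved in \cite{CN} for $m\ge C\delta^{-2}u\log^5(d/\delta)$.

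\section{Proof of Theorem~\ref{theo:gauss}}\label{sec:gauss}

\subsection{Notation and Preliminaries}

The constants in $\lesssim$ and $\asymp$ depend only on fixed exponents, such as $q$ or the numbers $p,\beta$ below. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard normal variable. In proving Theorems~\ref{theo:subg} and~\ref{theo:gauss} we may assume that $\cA$ is finite. Indeed, the processes are continuous in $A$, and passing to a subset at most doubles $\gamma_2$.

A function is \emph{tame} if it is smooth and all its derivatives grow at most polynomially. The Ornstein--Uhlenbeck semigroup on $\bR$ is
\[
P_t\phi(x)=\bE\phi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big),
\]
with generator $\sL\phi=\phi''-x\phi'$. We write $Q_t$ for the same semigroup on $\bR^n$, and put $t_k=2^{-k}$. The Gaussian divergence of a vector field $U$ is $\nabla^*U(x)=\langle x,U(x)\rangle-\operatorname{div}U(x)$.

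For $0<t\le1$, call an even tame function $w>0$ \emph{$t$-moderate} if $|w'(x)|\lesssim w(x)/\sqrt{x^2+t}$. Products of real powers of the functions $x^2+t'$, with $t'\ge t$, are $t$-moderate.

\begin{Lemma}\label{lemma:weights}
If $w$ is $t$-moderate, $e^{-1}\le\rho\le1$ and $\sigma^2\le2t$, then $\bE w(\rho x+\sigma Z)\asymp w(x)$. In particular, $P_tw\asymp w$.
\end{Lemma}

\begin{proof}
Let $y=\rho x+\sigma z$. The numbers $|x|+\sqrt{x^2+t}$ and $|y|+\sqrt{y^2+t}$ are within a factor $C(1+|z|)$ of each other. Integrating $w'/w$ from $|x|$ to $|y|$, we see that $w(y)/w(x)$ and its inverse are at most a fixed power of $C(1+|z|)$. Now average over $z$.
\end{proof}

\begin{Lemma}\label{lemma:power}
Let $f(x)=|x|^q$. For fixed integers $j,m\ge0$ and $0<t\le4$,
\begin{equation}\label{eq:deriv}
|\partial^j\sL^mP_tf(x)|\lesssim(x^2+t)^{(q-j)/2-m}(1+x^2)^m .
\end{equation}
For $m\in\{1,2\}$ and $0<t\le2$,
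\begin{equation}\label{eq:approx}
|(I-P_t)^mf(x)|\lesssim t^m(x^2+t)^{q/2-m}(1+x^2)^m .
\end{equation}
\end{Lemma}

\begin{proof}
The function $G(y)=\bE|y+Z|^q$ is smooth, and $|G^{(j)}(y)|\lesssim(1+y^2)^{(q-j)/2}$. To see this for $|y|\ge1$, split $f$ by a smooth cutoff that equals one within distance $|y|/4$ of $y$ and vanishes beyond distance $|y|/2$. In the near part let the derivatives fall on the cut-off function, and in the far part on the Gaussian density. Since $P_tf(x)=\sigma^qG(e^{-t}x/\sigma)$ with $\sigma^2=1-e^{-2t}\asymp t$, we obtain \eqref{eq:deriv} for $m=0$. The general case follows by induction from $\partial^j\sL=\partial^{j+2}-x\partial^{j+1}-j\partial^j$ and $x^2+t\le4(1+x^2)$.

Next, $(P_t-I)^mf$ is the integral of $\sL^mP_{s_1+\dots+s_m}f$ over $[0,t]^m$. If $x^2\ge t$ or $q\ge2m$, then \eqref{eq:approx} is immediate from \eqref{eq:deriv}. Otherwise use $\int_{[0,t]^m}(s_1+\dots+s_m)^{q/2-m}ds\lesssim t^{q/2}$, which holds since $q>0$.
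\end{proof}

\subsection{Generic Chaining}

Until Section~\ref{sec:combine}, $\cA$ is any finite subset of $\cK$. Choose sets $\cA_l$ attaining $\gamma_2(\cA,\|\cdot\|)$, with $\cA_l=\cA$ for large $l$. As in \cite{Dirksen,Shang}, we start at the level $l_0=\lfloor\log_2u\rfloor$. For $l\ge l_0$ let $\pi_lA$ be a point of $\cA_l$ nearest to $A$, and put $\pi_{l_0-1}A=0$. Then
\begin{equation}\label{eq:length}
\sum_{l\ge l_0}2^{l/2}\|\pi_lA-\pi_{l-1}A\|\le5\Gamma\qquad\text{for all }A\in\cA.
\end{equation}
The \emph{chain} of $A$ is the polygonal path from $0$ to $A$ through the points $\pi_lA$. The segments $[\pi_{l-1}A,\pi_lA]$ are the \emph{links} of level $l$, and there are at most $2^{2^{l+1}}$ of them. Let $\cT\subset\cK$ be the union of all chains.

The rows of a matrix in $\cT$ need not have equal length, so we supply the missing variance. For $B\in\cK$ with rows $b_i$, and $x\in\bR^n$, define
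\[
S_B\phi(x)=\sum_{i=1}^N\bE\,\phi\Big(\langle b_i,x\rangle+\sqrt{1-|b_i|^2}\,Z\Big).
\]
When the argument $x$ is omitted, it is $g$. Then $S_0\phi=N\bE\phi(Z)$, while $S_A\phi=\sum_i\phi((Ag)_i)$ if $A$ has unit rows. Comparing means and variances gives
\begin{equation}\label{eq:intertwine}
Q_tS_B\phi=S_{e^{-t}B}\phi=S_BP_t\phi .
\end{equation}

\begin{Lemma}\label{lemma:div}
Let $B_s=B+sH\in\cK$ for $0\le s\le1$, and let $\phi$ be tame. For each $s$ there is a tame vector field $U$ such that, for all $x$,
\[
\frac d{ds}S_{B_s}\phi(x)=\nabla^*U(x)\qquad\text{and}\qquad|U(x)|^2\le\|H\|^2\,S_{B_s}(\phi'^2)(x).
\]
\end{Lemma}

\begin{proof}
Let $b_i,h_i$ be the rows of $B_s,H$, and put $Y_i=\langle b_i,x\rangle+\sqrt{1-|b_i|^2}\,Z$. By the heat equation, the derivative equals
\[
\sum_i\Big(\langle h_i,x\rangle\,\bE\phi'(Y_i)-\langle h_i,b_i\rangle\,\bE\phi''(Y_i)\Big).
\]
This is $\nabla^*U(x)$ for $U(x)=\sum_ih_i\,\bE\phi'(Y_i)$. Moreover $|U|^2\le\|H\|^2\sum_i(\bE\phi'(Y_i))^2$, and Jensen's inequality finishes the proof.
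\end{proof}

The bound involves the norm of the increment $H$, and not that of $B$. This is what makes chaining in the operator norm possible.

\subsubsection{Stochastic Argument}

The next lemma combines the Gaussian rotation of Maurey and Pisier \cite{Pisier} with a time reversal in the spirit of \cite{LZ}.

\begin{Lemma}\label{lemma:mart}
For tame vector fields $U_0,\dots,U_K$ and $\theta\in\bR$,
\[
\bE\exp\bigg(\theta\sum_{k=0}^KQ_{t_k}\nabla^*U_k(g)-\frac{\theta^2}2\sum_{k=0}^K\frac1{t_k}Q_{t_k}|U_k|^2(g)\bigg)\le1.
\]
\end{Lemma}

\begin{proof}
Let $(X_t)_{t\ge0}$ be the stationary Ornstein--Uhlenbeck process with $X_0=g$. Put $\rho_k=e^{-t_k/2}$ and $\sigma_k=\sqrt{1-\rho_k^2}$, and define $Y_k,Y_k'$ by
\[
X_{t_{k+1}}=\rho_kX_{t_k}+\sigma_kY_k,\qquad X_{t_k}=\rho_kX_{t_{k+1}}+\sigma_kY_k'.
\]
Both are standard Gaussian vectors. The vector $Y_k$ is independent of $(X_t)_{t\ge t_k}$, and $Y_k'$ is independent of $(X_t)_{t\le t_{k+1}}$. Also $\rho_kY_k=\sigma_kX_{t_k}-Y_k'$. Put $M_k=\frac{\rho_k}{\sigma_k}\langle U_k(X_{t_k}),Y_k\rangle$. Gaussian integration by parts in $Y_k'$ gives
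\[
\bE[M_k\mid g]=\bE[\nabla^*U_k(X_{t_k})\mid g]=Q_{t_k}\nabla^*U_k(g).
\]
We have $\rho_k^2/\sigma_k^2=1/(e^{t_k}-1)\le1/t_k$. Integrating out $Y_K,Y_{K-1},\dots,Y_0$ in this order therefore gives
\[
\bE\exp\Big(\theta\sum_kM_k-\frac{\theta^2}2\sum_kt_k^{-1}|U_k(X_{t_k})|^2\Big)\le1 .
\]
Apply Jensen's inequality conditionally on $g$.
\end{proof}

\begin{Proposition}\label{prop:chain}
Let $\phi_0,\dots,\phi_K$ be tame, let $V>0$, and put
\begin{equation}\label{eq:phiv}
\phi=\sum_{k=0}^KP_{t_k}\phi_k,\qquad v=\sum_{k=0}^K\frac1{t_k}P_{t_k}(\phi_k'^2).
\end{equation}
With probability at least $1-e^{-u}/10$, the following holds for every chain and every point $B$ on it. If $S_{B'}v\le V$ at all points $B'$ of the chain between $0$ and $B$, then
\[
|S_B\phi-N\bE\phi(Z)|\le30\,\Gamma\sqrt V .
\]
\end{Proposition}

\begin{proof}
Consider a link $B_s=B_0+sH$, $0\le s\le1$, of level $l$, with $H\ne0$. Put
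\[
x=16\cdot2^l,\qquad\theta=\frac{\sqrt{2(x+1)}}{\|H\|\sqrt V},\qquad
R_s=\theta\Big|\frac d{ds}S_{B_s}\phi\Big|-\frac{\theta^2}2\|H\|^2S_{B_s}v .
\]
Apply Lemma~\ref{lemma:div} to each $\phi_k$, and then \eqref{eq:intertwine} and Lemma~\ref{lemma:mart} with $\pm\theta$. This gives $\bE e^{R_s}\le2$. Hence $\int_0^1e^{R_s}ds\le e^x$ outside an event of probability $2e^{-x}$. In that case, by Jensen's inequality, $\int_0^1\max\{R_s,0\}\,ds\le\log(1+e^x)\le x+1$. So if $S_{B_s}v\le V$ for $s\le s_0$, then
\[
|S_{B_{s_0}}\phi-S_{B_0}\phi|\le\frac{x+1}\theta+\frac\theta2\|H\|^2V=\|H\|\sqrt{2(x+1)V}\le6\cdot2^{l/2}\|H\|\sqrt V .
\]
The exceptional events have total probability at most $\sum_{l\ge l_0}2\cdot2^{2^{l+1}}e^{-16\cdot2^l}\le e^{-u}/10$, because $2^{l_0}>u/2$. Sum along the chain and use \eqref{eq:length}.
\end{proof}

\subsubsection{Deterministic Argument}

We must now bound $S_Bv$ on $\cT$. We apply Proposition~\ref{prop:chain} to functions $\phi$ that control their own $v$, and argue by continuity along the chain. This replaces the self-bounding inequalities of \cite{KMR,Dirksen,Shang}.

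\begin{Lemma}[Large coordinates]\label{lemma:large}
Let $p\ge2$, $M\ge1$ and $w(x)=(1+x^2)^p(M^2+x^2)^{-p/2}$. With probability at least $1-e^{-u}/10$,
\[
\sum_{i=1}^Nw((Bg)_i)\lesssim NM^{-p}+\Gamma^p\qquad\text{for all }B\in\cT .
\]
\end{Lemma}

\begin{proof}
The weight $w$ is $1$-moderate uniformly in $M$, and $w^{2/p}\le1+x^2$. Hence $w'^2\lesssim w^{2-2/p}$. Take $K=0$ and $\phi_0=w$ in \eqref{eq:phiv}, and write $y=Bg$. By \eqref{eq:intertwine} and Lemma~\ref{lemma:weights}, $S_B\phi\asymp\sum_iw(y_i)$ and $S_Bv\lesssim\sum_iw(y_i)^{2-2/p}$. Since $2-2/p\ge1$, it follows that $S_Bv\le C_1(S_B\phi)^{2-2/p}$.

Let $W=C_2(N\bE w(Z)+\Gamma^p)$, and work on the event of Proposition~\ref{prop:chain} with $V=C_1W^{2-2/p}$. Along each chain, $S_B\phi$ is continuous and starts at $N\bE w(Z)$. If it reached $W$, then at the first such point we would have
\[
W\le N\bE w(Z)+30\sqrt{C_1}\,\Gamma\,W^{1-1/p},
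\]
which is false for large $C_2$. Thus $S_B\phi<W$ on $\cT$. Finally, $\bE w(Z)\lesssim M^{-p}$.
\end{proof}

\begin{Lemma}[Small coordinates]\label{lemma:small}
Let $\beta>0$, let $\tau=t_K\ge\eps^{4/5}$ for some $K\ge0$, and let $w_\beta(x)=(x^2+\tau)^{-\beta/2}$. With probability at least $1-e^{-u}/10$,
\[
S_Bw_\beta\lesssim N\bE w_\beta(Z)\qquad\text{for all }B\in\cT .
\]
\end{Lemma}

\begin{proof}
Take $\phi_K=w_\beta$ and $\phi_k=0$ for $k<K$. Then $\phi\asymp w_\beta$ by Lemma~\ref{lemma:weights}. Since $w_\beta'^2\le\beta^2\tau^{-1-\beta/2}w_\beta$, we have $v\le a\phi$ with $a=\beta^2\tau^{-2-\beta/2}$. The preceding argument, with $W=C(N\bE w_\beta(Z)+a\Gamma^2)$ and $V=aW$, shows that $S_B\phi<W$ on $\cT$. As $\Gamma^2\le N\tau^{5/2}$, we have $a\Gamma^2\lesssim N\tau^{(1-\beta)/2}\lesssim N\bE w_\beta(Z)$. For the last step, consider the event $|Z|\le\sqrt\tau$.
\end{proof}

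\subsubsection{Combining the scales}\label{sec:combine}

Assume now that the matrices in $\cA$ have unit rows. Put $f(x)=|x|^q$, $p=\max\{2,q\}$ and $r=\min\{q,7/4\}$. Lemma~\ref{lemma:large}, with $M=1$ and the exponents $p$ and $2p-2$, gives for all $B\in\cT$
\begin{equation}\label{eq:moments}
S_B(1+x^2)^{p/2}\lesssim N+\Gamma^p,\qquad S_B(1+x^2)^{p-1}\lesssim N+\Gamma^{2p-2}.
\end{equation}
Here we also used Lemma~\ref{lemma:weights} with $\rho=1$. If $\eps>1$, the first bound proves the theorem, by H\"older's inequality when $q<2$.

Let $\eps\le1$, and choose $K\ge0$ so that $\tau=t_K$ satisfies $\eps^{4/5}\le\tau<2\eps^{4/5}$. Define
\[
\phi_k=(1+\mathbf 1_{\{k=K\}})(P_{t_k}-P_{3t_k})f+\mathbf 1_{\{k=0\}}P_3f,\qquad0\le k\le K.
\]
The sum in \eqref{eq:phiv} telescopes to $\phi=2P_{2\tau}f-P_{4\tau}f$. Hence $\bE\phi(Z)=\bE f(Z)$ and $f-\phi=(I-P_{2\tau})^2f$. Treating $|x|\le1$ and $|x|>1$ separately in \eqref{eq:approx}, we get
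\begin{equation}\label{eq:rem}
|f-\phi|\lesssim\tau^2\big(w_{4-r}+(1+x^2)^{p/2}\big).
\end{equation}
Since $(P_{3t}-P_t)f=\int_t^{3t}\sL P_sf\,ds$, the bound \eqref{eq:deriv} gives $|\phi_k'|\lesssim t_k(x^2+t_k)^{(q-3)/2}(1+x^2)$. By Lemma~\ref{lemma:weights},
\begin{equation}\label{eq:v}
v\lesssim\sum_{k=0}^Kt_k(x^2+t_k)^{q-3}(1+x^2)^2\lesssim w_{4-2r}+(1+x^2)^{p-1}.
\end{equation}
The last step is clear for $|x|>1$. For $|x|\le1$, replace $q$ by $r<2$. The terms then decay geometrically on both sides of $t_k\asymp x^2+\tau$.

We use Lemma~\ref{lemma:small} with $\beta=4-2r$ and $\beta=4-r$. By \eqref{eq:moments} and \eqref{eq:v}, on all of $\cT$,
\[
S_Bv\le V:=C\big(N\bE w_{4-2r}(Z)+N+\Gamma^{2p-2}\big).
\]
Apply Proposition~\ref{prop:chain} with this $V$, and bound $S_A|f-\phi|$ by \eqref{eq:rem}. Five events have been used. So, with probability at least $1-e^{-u}$,
\[
D_q(\cA,g)\lesssim\eps\sqrt{\bE w_{4-2r}(Z)}+\tau^2\,\bE w_{4-r}(Z)+\frac{\Gamma^p}N ,
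\]
where we used $\bE w_\beta(Z)\gtrsim1$. Now $\bE w_\beta(Z)$ is of order $\tau^{(1-\beta)/2}$, $\log(e/\tau)$ or $1$, according as $\beta>1$, $\beta=1$ or $\beta<1$. For $\beta=4-2r$ these cases are $q<3/2$, $q=3/2$ and $q>3/2$. As $\tau\asymp\eps^{4/5}$, the first term is of order $\Psi_q(\eps)$. The second is of order $\tau^{(r+1)/2}\asymp\eps^{2(r+1)/5}\le\Psi_q(\eps)$. This proves Theorem~\ref{theo:gauss}.\qed

\section{Proof of Theorem~\ref{theo:subg}}\label{sec:subg}

For a general $\xi$, adding noise cannot keep the law of the coordinates fixed along a link. We work instead with the normalized exponentials $e^{\ii\lambda(A\xi)_i}/\bE e^{\ii\lambda(A\xi)_i}$, which are products of independent factors of mean one. Their derivative along a suitable path is a discrete divergence. There are two difficulties: the denominator may be exponentially small, and it may vanish.

\subsection{Preliminaries}

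We use three known results.
\begin{enumerate}
\item[(F1)] If $\|Y_s-Y_t\|_{L^p}\le\sqrt p\,d(s,t)$ for all $s,t\in T$ and $p\ge1$, then for any $t_0\in T$,
\[
\Big\|\sup_{t\in T}|Y_t-Y_{t_0}|\Big\|_{L^u}\lesssim\gamma_2(T,d)+\sqrt u\operatorname{diam}(T,d)
\]
\cite[Theorem 3.2]{Dirksen}.
\item[(F2)] If a seminorm on $\bR^n$ satisfies $\|x\|_*\le b|x|$, then $(\bE\|\xi\|_*^u)^{1/u}\lesssim\bE\|g\|_*+b\sqrt u$. This is (F1) combined with the majorizing measure theorem \cite{Talagrand}.
\item[(F3)] If $\zeta$ has independent centered coordinates of variance one, with sub-Gaussian norms bounded by an absolute constant, then
\[
\Big\|\sup_{A\in\cA}\big||A\zeta|^2-\bE|A\zeta|^2\big|\Big\|_{L^u}\lesssim\Gamma\sqrt N+\Gamma^2 .
\]
This is the integrated form of \cite[Theorem 3.1]{KMR}, since matrices in $\cK$ have Frobenius norm at most $\sqrt N$.
\end{enumerate}

For $p\ge2$ and $1\le k\le N$, let $\|y\|_{p,k}$ be the $\ell_p$ norm of the $k$ coordinates of $y$ that are largest in absolute value. With $w$ as in Lemma~\ref{lemma:large}, we have $\|y\|_{p,k}^p\lesssim kM^p+\sum_iw(y_i)$. Take $M^p=\sqrt{N/k}$, and integrate the tail bound of that lemma to bound $\bE\sup_A\|Ag\|_{p,k}$. Then (F2), with $b=\Delta$, gives
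\begin{equation}\label{eq:topk}
\Big\|\sup_{A\in\cA}\|A\xi\|_{p,k}\Big\|_{L^u}\lesssim(kN)^{1/(2p)}+\Gamma .
\end{equation}
By Markov's inequality, a random variable exceeds $3e$ times its $L^u$ norm with probability at most $e^{-u}/3$. So \eqref{eq:topk} with $k=N$ proves Theorem~\ref{theo:subg} when $\eps$ exceeds any given absolute constant. From now on we assume that
\[
\Lambda=\eps^{-1/26}
\]
is larger than a suitable absolute constant.

\paragraph{Zeros of characteristic functions.}
Let $\chi_j$ and $\chi_A$ be the characteristic functions of $\xi_j$ and $\mu_A$. They are entire, and by hypothesis
\begin{equation}\label{eq:product}
\chi_A(z)=\prod_{j=1}^n\chi_j(a_{ij}z)\qquad\text{for every }z\in\mathbb C\text{ and \emph{every} row }i.
\end{equation}
By \eqref{eq:subg}, each of these functions $\chi$ satisfies $|\chi(z)|\le e^{|z|^2/2}$, $\chi(0)=1$ and $\chi'(0)=0$. Cauchy's estimates then give
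\begin{equation}\label{eq:nearzero}
|\chi(z)-1|\le3|z|^2\qquad\text{for }|z|\le1/3.
\end{equation}
On the real line, $\chi$, $\chi'$ and $\chi''$ are bounded by one.

\begin{Lemma}\label{lemma:zeros}
Such a function $\chi$ has at most $12\Lambda^2$ zeros of modulus at most $2\Lambda$. If $0<r\le1$ and $z,z'\in[-\Lambda,\Lambda]$ are at distance at least $r$ from all its zeros, then $\chi(z)/\chi(z')=e^L$ for some $L\in\mathbb C$ with $|L|\lesssim\Lambda^2|z-z'|/r$.
\end{Lemma}

\begin{proof}
The first claim is Jensen's formula on the disc of radius $4\Lambda$. In the open disc of radius $R=2\Lambda$, factor out the zeros $\zeta_l$:
\[
\chi(z)=e^{F(z)}\prod_l\frac{R(z-\zeta_l)}{R^2-\bar\zeta_lz}.
\]
Then $\operatorname{Re}F\le R^2/2$ by the maximum principle, and $\operatorname{Re}F(0)\ge0$. By the Borel--Carath\'eodory inequality, $|F'|\lesssim\Lambda$ on $[-\Lambda,\Lambda]$. On this interval each denominator has logarithmic derivative at most $1/\Lambda$ in modulus. For the numerators, note that if $|a|,|a'|\ge r$, then the principal logarithm of $a/a'$ has modulus at most $3|a-a'|/r$.
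\end{proof}

Call $\lambda\in[-\Lambda,\Lambda]$ \emph{good for $A$} if its distance from the zeros of $\chi_A$ is at least $\Lambda^{-5}$. The remaining $\lambda$ form a set of measure at most $24\Lambda^{-3}$. If $\lambda$ is good for $A$, then Lemma~\ref{lemma:zeros} with $z'=0$ gives
\begin{equation}\label{eq:range}
|\chi_A(\lambda)|\ge\exp(-C\Lambda^8).
\end{equation}
Moreover, for all $i$ and $j$,
\begin{equation}\label{eq:dist}
\lambda a_{ij}\text{ is at distance at least }\Lambda^{-6}/6\text{ from the zeros of }\chi_j .
\end{equation}
If $|\lambda a_{ij}|\le1/6$, this follows from \eqref{eq:nearzero}. Otherwise $|a_{ij}|\ge1/(6\Lambda)$, and by \eqref{eq:product} each zero $\zeta$ of $\chi_j$ yields the zero $\zeta/a_{ij}$ of $\chi_A$.

\paragraph{Truncation.}
We truncate by conditioning, which preserves \eqref{eq:product}. Let $\eta_j$ be independent Bernoulli variables of mean $e^{-\Lambda}$, independent of $\xi$, and let $E_j=\{|\xi_j|>\Lambda\}\cup\{\eta_j=1\}$. Let $\cG_j$ be the $\sigma$-algebra generated by $E_j$ and $\xi_j\mathbf 1_{E_j^c}$. By \eqref{eq:subg},
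\[
e^{-\Lambda}\le\bP(E_j)\le2e^{-\Lambda},\qquad
\bE[\xi_j^2\mid\cG_j]\le\Lambda^2+e^\Lambda\,\bE\xi_j^2\mathbf 1_{\{|\xi_j|>\Lambda\}}\le2\Lambda^2 .
\]
For real $z$ put $f_j(z)=\bE[e^{\ii z\xi_j}\mid\cG_j]$. These random functions are independent, and
\begin{equation}\label{eq:f}
\bE f_j=\chi_j,\qquad f_j(0)=1,\qquad|f_j|\le1,\qquad|f_j'|\le2\Lambda,\qquad|f_j''|\le2\Lambda^2 .
\end{equation}

\begin{Lemma}\label{lemma:trunc}
Let $\hat\chi_A$ be the characteristic function of $\hat\mu_A$, and let $F_A(\lambda)=\frac1N\sum_i\prod_jf_j(\lambda a_{ij})$. Then
\[
\Big\|\sup_{A\in\cA,\,|\lambda|\le\Lambda}|\hat\chi_A(\lambda)-F_A(\lambda)|\Big\|_{L^u}\lesssim\Lambda^{-12}.
\]
\end{Lemma}

\begin{proof}
Let $\xi'$ be a conditionally independent copy of $\xi$ given $\cG_1,\dots,\cG_n$. Then $\prod_jf_j(\lambda a_{ij})=\bE[e^{\ii\lambda(A\xi')_i}\mid\xi,\eta]$. So the norm in question is at most $\Lambda N^{-1/2}\|\sup_A|A(\xi-\xi')|\|_{L^u}$. The variables $\xi_j-\xi_j'$ are independent, symmetric and sub-Gaussian. Their variances satisfy $v_j\le8\Lambda^2e^{-\Lambda}\le\eps$. Put $\zeta_j=\xi_j-\xi_j'+\sqrt{1-v_j}\,g_j$, with an independent Gaussian vector $g$. Then
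\[
|A(\xi-\xi')|^2=\sum_{i,j}v_ja_{ij}^2+\bE_g\big[|A\zeta|^2-\bE|A\zeta|^2\big].
\]
By Jensen's inequality and (F3), the supremum of the left side has $L^u$ norm $O(N\eps)$. Finally, $\Lambda\sqrt\eps=\Lambda^{-12}$.
\end{proof}

\subsection{Stochastic Argument}

Fix $\lambda$. If it is good for $A$, define
\[
T_A=\sum_{i=1}^N\prod_{j=1}^n\frac{f_j(\lambda a_{ij})}{\chi_j(\lambda a_{ij})}=\frac{NF_A(\lambda)}{\chi_A(\lambda)} .
\]
We allow $A=0$, for which every $\lambda$ is good and $T_0=N$.

\begin{Proposition}\label{prop:incr}
Let $\lambda$ be good for $A,B\in\cA\cup\{0\}$, and let $|\chi_A(\lambda)|,|\chi_B(\lambda)|\ge1/M$. For all $p\ge1$,
\[
\|T_B-T_A\|_{L^p}\lesssim M\Lambda^{14}\sqrt{pN}\,\|A-B\| .
\]
\end{Proposition}

The number $M$ may be exponentially large. It is essential that it appears to the first power, since it will be cancelled by the factor $\chi_A(\lambda)$.

\begin{proof}
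Put $H=(h_{ij})=\lambda(B-A)$ and $s_{ij}=|\lambda a_{ij}|+|\lambda b_{ij}|$, so that $\sum_js_{ij}^2\le4\Lambda^2$ for each $i$. Put $\varphi_j=f_j/\chi_j$ and $\omega_j=\varphi_j'(0)=f_j'(0)$. By \eqref{eq:nearzero} and \eqref{eq:f}, $|\varphi_j'|\lesssim\Lambda$ and $|\varphi_j''|\lesssim\Lambda^2$ on $[-1/3,1/3]$.

\emph{Step 1: a path along which the products stay bounded by $M$.}
Fix $(i,j)$, drop these indices, and write $z=\lambda a_{ij}$ and $z'=\lambda b_{ij}$. By \eqref{eq:dist} and Lemma~\ref{lemma:zeros}, $\chi_j(z)/\chi_j(z')=e^L$ with $|L|\lesssim\Lambda^8|h|$. Let $\beta=\operatorname{Re}L$. For $0\le t\le1$ define
\[
\theta(t)=\frac{e^{t\beta}-1}{e^\beta-1},\qquad
U(t)=(1-\theta(t))\varphi_j(z)+\theta(t)\varphi_j(z'),\qquad
\alpha(t)=|\chi_j(z)|^{t-1}|\chi_j(z')|^{-t},
\]
with $\theta(t)=t$ if $\beta=0$. The variable $U(t)$ is $\cG_j$-measurable and has mean one. The function $\theta$ is chosen so that $(1-\theta(t))\alpha(0)+\theta(t)\alpha(1)=\alpha(t)$. Restoring the indices and using \eqref{eq:product}, we obtain
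\begin{equation}\label{eq:alpha}
|U_{ij}(t)|\le\alpha_{ij}(t),\qquad\alpha_{ij}(t)\ge1,\qquad\prod_j\alpha_{ij}(t)=|\chi_A(\lambda)|^{t-1}|\chi_B(\lambda)|^{-t}\le M .
\end{equation}

\emph{Step 2: the velocity of the path.} We claim that
\begin{equation}\label{eq:velocity}
|\dot U_{ij}(t)-h_{ij}\omega_j|\lesssim\Lambda^8|h_{ij}|\,s_{ij}\,\alpha_{ij}(t).
\end{equation}
If $s\le1/3$, then $|\beta|\lesssim s^2$ by \eqref{eq:nearzero}, so $\dot\theta=1+O(s^2)$. Also $\varphi_j(z')-\varphi_j(z)=h\omega_j+O(\Lambda^2|h|s)$, and the claim follows.

If $s>1/3$, it suffices to show that $|\dot U|\lesssim\Lambda^8|h|\alpha(t)$. Exchanging $z$ and $z'$ reverses the path, so we may assume that $\beta\ge0$. We have
\[
\varphi_j(z')-\varphi_j(z)=\frac{f_j(z')-e^{-L}f_j(z)}{\chi_j(z')},
\]
and this has modulus at most $\alpha(1)\min\{2,\,2\Lambda|h|+|L|\}$. Also $\dot\theta(t)\alpha(1)=\alpha(t)\beta/(1-e^{-\beta})\le\alpha(t)(1+\beta)$. Hence $|\dot U|\le\alpha(t)(2\Lambda|h|+3|L|)$, as required.

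\emph{Step 3: decoupling.} We use random selectors, as in \cite{BT}, but we erase only a small fraction of the coordinates. Let $\vartheta=\Lambda^{-4}$, and let $\delta_j\in\{0,1\}$ be independent variables of mean $1/(1+\vartheta)$, independent of everything else. Fix $t$ and put
\[
w_i=\prod_{j=1}^n\Big(1+\delta_j(1+\vartheta)(U_{ij}-1)\Big).
\]
Each factor has average $U_{ij}$ over $\delta_j$, and equals one if $\delta_j=0$. Therefore
\begin{equation}\label{eq:decouple}
\frac d{dt}\sum_i\prod_jU_{ij}=\frac{1+\vartheta}\vartheta\;\bE_\delta\sum_{j:\,\delta_j=0}Y_j,\qquad\text{where }Y_j=\sum_i\dot U_{ij}w_i .
\end{equation}
A factor with $\delta_j=1$ satisfies
\[
|1+(1+\vartheta)(U-1)|^2=|U|^2+\vartheta(|U|^2-1)+\vartheta(1+\vartheta)|U-1|^2\le\alpha^2(1+C\vartheta\Lambda^2s^2).
\]
Indeed, if $s\le1/3$ then $\alpha^2-1\lesssim s^2$ and $|U-1|\lesssim\Lambda s$, and if $s>1/3$ we use $|U-1|\le2\alpha$. Since $\vartheta\Lambda^2\sum_js_{ij}^2\le4$, we deduce from \eqref{eq:alpha} that
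\[
|w_i|\lesssim\prod_{k:\,\delta_k=1}\alpha_{ik}\le\frac M{\alpha_{ij}}\le M\qquad\text{whenever }\delta_j=0 .
\]

Condition on $\delta$ and on the $\cG_k$ with $\delta_k=1$. Then $w$ is fixed, and the $Y_j$ with $\delta_j=0$ are independent and centered. By \eqref{eq:velocity}, and since every column of $H$ has length at most $\|H\|$,
\[
|Y_j|\lesssim\Lambda|(H^\top w)_j|+M\Lambda^8\sum_i|h_{ij}|s_{ij}
\le\Lambda|(H^\top w)_j|+M\Lambda^8\|H\|\Big(\sum_is_{ij}^2\Big)^{1/2}.
\]
The squares of these bounds sum to at most $CM^2\Lambda^{18}N\|H\|^2$. By the inequalities of Hoeffding and Jensen, \eqref{eq:decouple} has $L^p$ norm $O(M\Lambda^{13}\sqrt{pN}\|H\|)$. Integrate over $t\in[0,1]$ and use $\|H\|\le\Lambda\|A-B\|$.
\end{proof}

\subsection{Combining the frequencies}

For fixed $\lambda$ and an integer $m\ge1$, let $\cA^{(m)}$ be the set of $A\in\cA$ for which $\lambda$ is good and $e^{-m}<|\chi_A(\lambda)|\le e^{1-m}$. By \eqref{eq:range}, only $O(\Lambda^8)$ of these sets are nonempty. Apply (F1) and Proposition~\ref{prop:incr}, with $M=e^m$, on $\cA^{(m)}\cup\{0\}$. The $\gamma_2$ functional of this set is $O(\Gamma)$ and its diameter is at most $2\Delta$. Since $F_A(\lambda)-\chi_A(\lambda)=\chi_A(\lambda)(T_A-T_0)/N$, we get
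\[
\Big\|\sup_{A\in\cA^{(m)}}|F_A(\lambda)-\chi_A(\lambda)|\Big\|_{L^u}\lesssim\Lambda^{14}\eps .
\]
Sum over $m$ and integrate over $\lambda$. Where $\lambda$ is not good for $A$, use $|F_A-\chi_A|\le2$. Together with Lemma~\ref{lemma:trunc}, this shows that
\[
J=\sup_{A\in\cA}\int_{-\Lambda}^\Lambda|\hat\chi_A-\chi_A|\,d\lambda
\qquad\text{satisfies}\qquad
\|J\|_{L^u}\lesssim\Lambda^{23}\eps+\Lambda^{-3}+\Lambda^{-11}\lesssim\Lambda^{-3}.
\]
By this and \eqref{eq:topk}, with probability at least $1-2e^{-u}/3$ we have $J\lesssim\Lambda^{-3}$ and $\sup_A|A\xi|^2\le C_0N$. We work on this event.

Let $\nu=\hat\mu_A-\mu_A$, and let $\varrho$ be the probability density proportional to $(\sin(\Lambda x/4)/x)^4$. Its Fourier transform vanishes outside $[-\Lambda,\Lambda]$, and its second moment is $O(\Lambda^{-2})$. By Fourier inversion, $\nu*\varrho$ has a density bounded by $J$. If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then splitting at $|x|=\Lambda$ gives
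\[
\Big|\int\phi\,d\nu\Big|\le\frac C\Lambda+\Big|\int\phi\,d(\nu*\varrho)\Big|
\le\frac C\Lambda+\Lambda^2J+\frac1\Lambda\int x^2\,d(|\nu|*\varrho)\lesssim\frac1\Lambda .
\]
This is the bound on $\cW_1$.

If $q\le1$, an optimal coupling gives $|\int|x|^qd\nu|\le\cW_1(\hat\mu_A,\mu_A)^q\lesssim\Lambda^{-q}$. Let $q>1$, and put $R=\Lambda^{1/q}$ and $p=\max\{2,q\}$. The function $\min\{|x|,R\}^q$ is $qR^{q-1}$-Lipschitz, so its integral against $\nu$ is $O(1/R)$. Also $\int_{|x|>R}|x|^qd\mu_A\lesssim1/R$. At most $k=\min\{N,\lfloor C_0N/R^2\rfloor\}$ coordinates of $A\xi$ exceed $R$ in absolute value. If $k\ge1$, then by \eqref{eq:topk}, outside a further event of probability $e^{-u}/3$,
\[
\int_{|x|>R}|x|^qd\hat\mu_A\le\frac{\|A\xi\|_{p,k}^p}N\lesssim\frac1R+\frac{\Gamma^p}N\qquad\text{for all }A\in\cA .
\]
Finally, $1/R=\eps^{1/(26q)}$, and $\Gamma^p/N\le\Gamma^q/N^{\min\{1,q/2\}}$ because $\eps\le1$. This proves Theorem~\ref{theo:subg}.\qed

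\section{Proof of Theorem~\ref{theo:lower}}

Both examples come from one construction. Fix integers $k,L\ge1$ and numbers $\rho,\sigma\in[0,1]$. Let $N=kLm$, with $m\to\infty$. Label the coordinates of $g$ as $g_{b,l}$ and $g_{b,l,i}$, where $b\le m$, $l\le L$ and $i\le k$. For $\theta\in\{0,1\}^m$ define
\[
(A_\theta g)_{b,l,i}=\begin{cases}g_{b,l}&\text{if }\theta_b=0,\\ \rho g_{b,l}+\sigma g_{b,l,i}&\text{if }\theta_b=1.\end{cases}
\]
These matrices are block diagonal, with one block for each pair $(b,l)$. So $\cA=\{A_\theta\}$ has $\Delta\le\sqrt k+1$ and diameter at most $(1-\rho)\sqrt k+\sigma$. It has $2^m$ elements. Hence, for $u=\sqrt N$,
\begin{equation}\label{eq:epslower}
\limsup_{m\to\infty}\eps\lesssim\frac{(1-\rho)\sqrt k+\sigma}{\sqrt{kL}}.
\end{equation}

Let $V_b^0$ and $V_b^1$ be the centered contributions of the rows with first index $b$ to $\|A_\theta g\|_q^q$, for $\theta_b=0$ and $\theta_b=1$. Then $ND_q(\cA,g)\ge\sum_b\max\{V_b^0,V_b^1\}$. The summands are i.i.d.\ with mean $\frac12\bE|V_b^1-V_b^0|$. Put
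\[
\psi(x)=\bE|\rho x+\sigma Z|^q-|x|^q,\qquad\Sigma=\sum_{l\le L}\big(\psi(g_{1,l})-\bE\psi(Z)\big).
\]
Averaging over the variables $g_{b,l,i}$ shows that $\bE|V_b^1-V_b^0|\ge k\,\bE|\Sigma|$. By the law of large numbers,
\begin{equation}\label{eq:Dlower}
\bP\Big(D_q(\cA,g)\ge\frac{\bE|\Sigma|}{3L}\Big)\longrightarrow1 .
\end{equation}

\paragraph{Rows of unequal length.}
Take $\rho=\sigma=L=1$ and $k$ large, so that \eqref{eq:epslower} is less than $\eps_0$. We have $\psi(0)>0$. As $x\to\infty$, $\psi(x)$ tends to $0$ if $q<2$ and to $\infty$ if $q>2$. Thus $\psi$ is not constant, and $\bE|\Sigma|$ is a positive number depending only on $q$. Dividing the matrices by $\sqrt2$ proves the second statement.

\paragraph{Unit rows.}
Let $q\le3/2$. Take $k=L^2$, $t=L^{-2}$, $\rho=e^{-t}$ and $\sigma=\sqrt{1-\rho^2}$. The right side of \eqref{eq:epslower} is at most $3L^{-5/2}$, so we may choose $L\asymp\eps_0^{-2/5}$ such that $\eps\le\eps_0$ for large $m$. Now $\psi=P_tf-f$ with $f(x)=|x|^q$, and $\bE\psi(Z)=0$.

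Since $P_tf\ge\sigma^q\bE|Z|^q$, we have $\psi(x)\gtrsim t^{q/2}$ for $|x|\le c\sqrt t$. With \eqref{eq:approx}, this gives
\[
\bE\psi(Z)^2\gtrsim t^{q+1/2},\qquad\bE\psi(Z)^4\lesssim t^{2q+1/2}\lesssim L\big(\bE\psi(Z)^2\big)^2 .
\]
Hence $\bE\Sigma^4\lesssim(\bE\Sigma^2)^2$, and by H\"older's inequality
\begin{equation}\label{eq:final}
\frac{\bE|\Sigma|}L\gtrsim\Big(\frac{\bE\psi(Z)^2}L\Big)^{1/2}\gtrsim L^{-(q+1)}\asymp\eps_0^{2(q+1)/5}.
\end{equation}
With \eqref{eq:Dlower}, this settles the case $q<3/2$.

If $q=3/2$, then $\psi=\int_0^tP_s\sL f\,ds$ with $\sL f=\frac34|x|^{-1/2}-\frac32|x|^{3/2}$. For $s\le t$ and $\sqrt t\le x\le1$, the variable $e^{-s}x+\sqrt{1-e^{-2s}}Z$ lies in $[-3x,3x]$ with probability at least $1/2$. So $P_s\sL f(x)\ge cx^{-1/2}-C$. Hence $\psi(x)\gtrsim tx^{-1/2}$ for $\sqrt t\le x\le c'$, and $\bE\psi(Z)^2\gtrsim t^2\log(1/t)$ when $\eps_0$ is small. This improves \eqref{eq:final} by the factor $\sqrt{\log(e/\eps_0)}$ and completes the proof.\qed

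\begin{Remark}
For $q>3/2$, Theorem~\ref{theo:gauss} is sharp already for independent samples. The term $\eps$ is needed for a single matrix, by the central limit theorem. For $q\ge2$, the term $\Gamma^q/N$ is needed for $\{I_N\otimes v^\top:v\in S^{d-1}\}$ with $d$ large, as one sees by taking $v=X_1/|X_1|$. For $q\le3/2$, Theorem~\ref{theo:lower} concerns the class of all sets with unit rows. It does not exclude better rates for particular ensembles.
\end{Remark}

\begin{thebibliography}{DSUW24}
\bibitem[ACS25]{ACS} O. Al-Ghattas, J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv preprint, 2025.
\bibitem[AV25]{AV} P. Abdalla and R. Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. arXiv preprint, 2025.
\bibitem[BM26]{BM} D. Bartl and S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.
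\bibitem[BT87]{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem[CN22]{CN} Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599, 2022.
\bibitem[Dir15]{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.
\bibitem[DJR17]{DJR} S. Dirksen, H. C. Jung and H. Rauhut. One-bit compressed sensing with partial Gaussian circulant matrices. arXiv:1710.03287, 2017.
\bibitem[DMS22]{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk. Fast metric embedding into the Hamming cube. arXiv:2204.04109, 2022.
\bibitem[DSUW24]{DSUW} G. Dai, Z. Su, V. Ulyanov and H. Wang. On log-concave-tailed chaoses and the restricted isometry property. arXiv:2401.14860, 2024.
\bibitem[KMR14]{KMR} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.
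\bibitem[LZ88]{LZ} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem[MRW18]{MRW} S. Mendelson, H. Rauhut and R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[Pis86]{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem[PV14]{PV} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.} 51, 2014.
\bibitem[Sha25]{Shang} Z. Shang. Upper bounds for the $L^q$ empirical process via generic chaining. arXiv preprint, November 2025.
\bibitem[Tal21]{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Second edition, Springer, 2021.
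\end{thebibliography}
\end{document}
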